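# Common Multipliers for Different Partitions of the Control in Problems with Mixed and Pure State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonsmooth necessary conditions of Boccia, de Pinho and Vinter depend on a partition $u=(v,w)$ of the control: the costate inclusion involves generalized gradients in the state and in $v$, with $w$ frozen. Different partitions give conditions that are not comparable. We ask when one multiplier set satisfies the conditions for several partitions at once.

We assume a bounded slope condition and endpoint constraints $G(x(a),x(b))\in C$, with $G$ Lipschitz and $C$ closed and convex, and we express transversality by Clarke's generalized gradient. We prove that every nested family of partitions, each satisfying a pointwise constraint qualification, then has a common multiplier set. For non-nested families this fails. The number of multiplier sets needed to serve all partitions of $m$ control variables is, in the worst case, exactly $\binom{m}{\lfloor m/2\rfloor}$. The restrictions at the endpoints cannot simply be dropped: the result is false for general closed endpoint sets, even regular ones, and false with the limiting subdifferential of the endpoint cost.

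**Key Words:** Optimal Control, Maximum Principle, Euler–Lagrange Inclusion, Mixed Constraints, Nonsmooth Analysis.

**AMS Subject Classifications:** 49K15, 49K21, 49J52

## 1 Introduction

When the data of an optimal control problem are merely Lipschitz continuous, the costate equation can be generalized in more than one way. For a problem with Hamiltonian $H$ and control set $U$, two forms are in common use:

1. *Clarke's costate inclusion* [5]:
$$-\dot p(t)\in\partial_C H(t,\cdot,\bar u(t),p(t))(\bar x(t)),\tag{1.1}$$

2. *the Euler–Lagrange form* of de Pinho and Vinter [15], later combined with the Weierstrass condition by Clarke and de Pinho [7]:
$$(-\dot p(t),0)\in\partial_C H(t,\cdot,\cdot,p(t))(\bar x(t),\bar u(t))-\{0\}\times N^C_U(\bar u(t)).\tag{1.2}$$

Neither implies the other. Boccia, de Pinho and Vinter [3], building on [2] and [8], treat both within one theorem that also covers mixed and pure state constraints. They split the control as $u=(v,w)$, and treat $v$ as in (1.2) and $w$ as in (1.1).

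The splitting is chosen by the user. A problem with $m$ control variables may admit $2^m$ splittings, and the theorem supplies a multiplier set for each. It does not say whether these multiplier sets are related. This matters, because a process can pass every one of these tests while no single costate passes two of them.

The aim of this paper is to determine when the multipliers can be chosen independently of the partition. Under the hypotheses of Section 2, the answer has three parts.

- A *nested* family of admissible partitions has a common multiplier set, provided the endpoint constraint is given in functional form and transversality is expressed by Clarke's generalized gradient (Thm. 2.2). In particular, for problems with a control constraint $u\in U$ in place of the mixed constraint, (1.1) and (1.2) hold with the same costate.
- No other family has this property for all problems (Thm. 3.1).
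- With the transversality condition of [3], which involves a general closed set and the limiting subdifferential, even (1.1) and (1.2) need not have a common solution (Thm. 3.2).

The closest earlier result known to us is that of Loewen and Rockafellar [14]. For problems with convex velocity sets, they show that one adjoint arc satisfies the Hamiltonian inclusion, the Euler–Lagrange inclusion and the maximum condition. These conditions all refer to the same multifunction, whereas different partitions refer to different subsystems. Ioffe [12] derives the maximum principle from the Euler–Lagrange and Weierstrass conditions for differential inclusions. Li and Ye [13] weaken the constraint qualifications of [8]. We have not found the question of common multipliers for different partitions in the literature. By Thm. 3.2, no necessary conditions valid for arbitrary closed endpoint sets, with the usual normal cone transversality condition, can contain both (1.1) and (1.2).

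For this reason our proof uses a fixed point theorem in place of the variational arguments that underlie [3]. Topological methods in nonsmooth control go back to Warga [19], and continuous selections were applied to nonconvex differential inclusions by Tuan [18], among others. Sussmann [17] discusses the relation between the topological and variational approaches. The new ingredient here is Lemma 4.3, which moves through the nested subsystems one after another. The obstruction behind Thm. 3.2 is of the kind discovered by Bressan [4].

**Notation:** $\mathbb B$ is the closed Euclidean unit ball and $d_A$ is the distance function of a set $A$. The proximal, limiting and Clarke normal cones are $N^P$, $N^L$ and $N^C$. The limiting subdifferential is $\partial_L$, and $\partial_C$ is Clarke's generalized gradient or generalized Jacobian; see [5, 6]. Sets and functions depending on $t$ and other variables are called measurable if they are $\mathcal L\times\mathcal B$ measurable. We use without comment the measurable projection and selection theorems, and the measurability of normal cone and subdifferential mappings [16, Ch. 14].

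## 2 Necessary Conditions for a Nested Family of Partitions

We consider the problem

$$(P)\quad\begin{cases}\text{Minimize } \ell(x(a),x(b))+\int_a^b\Lambda(t,x(t),u(t))\,dt\\ \text{over } x\in W^{1,1}([a,b];\mathbb R^n)\text{ and measurable } u=(v,w):[a,b]\to\mathbb R^{m_v}\times\mathbb R^{m_w}\text{ such that}\\ \quad\dot x(t)=f(t,x(t),u(t)),\quad w(t)\in W(t),\quad (x(t),v(t))\in S(t,w(t))\quad\text{a.e.},\\ \quad h(t,x(t))\le0\quad\text{for all }t\in[a,b],\\ \quad G(x(a),x(b))\in C.\end{cases}$$

Let $R(t)\subset\mathbb R^{m_v+m_w}$ be open sets. A feasible process $(\bar x,\bar u)$, with $\bar u=(\bar v,\bar w)$, is a *$W^{1,1}$ local minimizer w.r.t. $R(\cdot)$* if, for some $\epsilon>0$, it minimizes the cost over feasible processes with $\|x-\bar x\|_{W^{1,1}}\le\epsilon$ and $u(t)\in R(t)$ a.e.

Put
$$S_\epsilon(t,w):=\{(x,v)\in S(t,w):|x-\bar x(t)|<\epsilon,\ (v,w)\in R(t)\}.$$
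Apart from the form of the endpoint constraint, the following hypotheses are essentially those of [3, Thm. 2.2].

**(H1):** $\ell$ and $G:\mathbb R^{2n}\to\mathbb R^d$ are Lipschitz near $(\bar x(a),\bar x(b))$, and $C$ is closed and convex. The functions $f,\Lambda$ and the graphs of $W,S,R$ are measurable. The sets $S(t,w)$ are closed.

**(H2):** $h$ is upper semicontinuous, and $h(t,\cdot)$ is Lipschitz on $\bar x(t)+\epsilon\mathbb B$, uniformly in $t$.

**(H3):** There are measurable functions $k_x,k_v$ such that, for a.e. $t$ and all $w\in W(t)$,
$$|(f,\Lambda)(t,x,v,w)-(f,\Lambda)(t,x',v',w)|\le k_x(t,w)|x-x'|+k_v(t,w)|v-v'|$$
for $(x,v)$ and $(x',v')$ in a neighbourhood of $S_\epsilon(t,w)$.

**(BS):** There is a measurable $k_S(\cdot)>0$ such that, for a.e. $t$, all $w\in W(t)$ and all $(x,v)\in S_\epsilon(t,w)$,
$$(\alpha,\beta)\in N^P_{S(t,w)}(x,v)\implies|\alpha|\le k_S(t)|\beta|.$$
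Moreover $k_x(t,\bar w(t))+k_S(t)k_v(t,\bar w(t))$ is integrable, and $\bar u(t)+\eta k_S(t)\mathbb B\subset R(t)$ a.e. for some $\eta>0$.

The Hamiltonian is $H_{\lambda^0}(t,x,u,q):=q\cdot f(t,x,u)-\lambda^0\Lambda(t,x,u)$.

Each set $I\subset\{1,\dots,m_v\}$ defines a new partition of the control, in which $v_I=(v_i)_{i\in I}$ remains in the first block and the other components join $w$. We write $H^I_{\lambda^0}(t,x,v_I,q)$ for the Hamiltonian with all control components except $v_I$ frozen at their values in $\bar u(t)$. We write $S^I(t)$ for the corresponding slice of $S(t,\bar w(t))$, a closed set in the space of the variables $(x,v_I)$. The costate inclusion of [3] for this partition is

$$(-\dot p(t),0)\in\partial_CH^I_{\lambda^0}(t,\cdot,\cdot,q(t))(\bar x(t),\bar v_I(t))-N^C_{S^I(t)}(\bar x(t),\bar v_I(t))\quad\text{a.e.}\tag{2.1}$$

**Definition 2.1** The set $I$ is *admissible* if, for a.e. $t$,
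$$(\alpha,0)\in N^L_{S^I(t)}(\bar x(t),\bar v_I(t))\implies\alpha=0.$$
A family of index sets is *nested* if it is totally ordered by inclusion.

Every partition that satisfies the bounded slope condition is admissible. If $S(t,w)$ does not restrict $x$, every $I$ is admissible.

**Theorem 2.2 (Common Multipliers)** *Let $(\bar x,\bar u)$ be a $W^{1,1}$ local minimizer for $(P)$ w.r.t. $R(\cdot)$. Assume (H1)–(H3) and (BS). Let $\mathcal I$ be a nonempty nested family of admissible sets.*

*Then there exist $p\in W^{1,1}$, $\lambda^0\ge0$, $\zeta\in\mathbb R^d$, a nonnegative Borel measure $\mu$ on $[a,b]$ and a bounded Borel function $\gamma$ such that*

*(a): $\lambda^0+|\zeta|+\|\mu\|_{T.V.}=1$;*

*(b): for every $I\in\mathcal I$ and a.e. $t$,*
$$\dot p(t)\in\operatorname{co}\Big\{\xi:(\xi,0)\in\partial_L(-H^I_{\lambda^0})(t,\cdot,\cdot,q(t))(\bar x(t),\bar v_I(t))+N^L_{S^I(t)}(\bar x(t),\bar v_I(t))\Big\};$$

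*(c): $\gamma(t)\in\operatorname{co}\partial_x^>h(t,\bar x(t))$ $\mu$-a.e., and $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$;*

*(d): $(q(a),-q(b))\in\partial_C(\lambda^0\ell+\zeta\cdot G)(\bar x(a),\bar x(b))$, and $\zeta$ is normal to $C$ at $G(\bar x(a),\bar x(b))$;*

*(e): for a.e. $t$ and all $u=(v,w)\in R(t)$ with $w\in W(t)$ and $(\bar x(t),v)\in S(t,w)$,*
$$H_{\lambda^0}(t,\bar x(t),u,q(t))\le H_{\lambda^0}(t,\bar x(t),\bar u(t),q(t)).$$

*Here $q(a)=p(a)$ and $q(t)=p(t)+\int_{[a,t]}\gamma\,d\mu$ for $t>a$. The set $\partial^>_xh(t,x)$ consists of the limits of $\nabla_xh(t_i,x_i)$ along sequences $(t_i,x_i)\to(t,x)$ with $h(t_i,x_i)>0$.*

The proof is in Section 4.

**Comments.**

(i): Condition (b) implies (2.1), on taking convex hulls. Its partially convexified form is familiar from Euler–Lagrange theory [12]. What is new is that one costate serves every $I\in\mathcal I$.

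(ii): Suppose that $\partial_C\ell=\partial_L\ell$ at the optimal endpoints, as holds when $\ell$ is $C^1$ or convex. Suppose also that the endpoint set is closed and convex, so that we may take $G$ to be the identity. Then (d) is the transversality condition of [3], and (a) implies $(\lambda^0,p,\mu)\neq0$. After normalization, all the assertions of [3, Thm. 2.2] therefore hold for all $I\in\mathcal I$ with the same multipliers. The same is true for $C^1$ endpoint equalities and inequalities satisfying the Mangasarian–Fromovitz condition.

(iii): The theorem is strictly stronger than the conditions for the separate partitions taken together. On $[0,2]$, with scalar $x$ and $u$, dynamics $\dot x=0$ and no constraints, consider the cost
$$x(0)+\int_0^1|x-u|\,dt+\int_1^2\min\{|x|,|u|\}\,dt.$$
At the zero process (e) holds, and (d) reads $p(0)=\lambda^0$, $p(2)=0$. Take $\lambda^0=1$.

- For $I=\emptyset$, the inclusion requires $|\dot p|\le1$ on $[0,1]$ and $\dot p=0$ on $[1,2]$.
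- For $I=\{1\}$, it requires $\dot p=0$ on $[0,1]$ and $|\dot p|\le1$ on $[1,2]$.

Each set of conditions has a solution, but they have no common solution. So Thm. 2.2 rejects the zero process. Indeed $x\equiv-\delta$, with $u=-\delta$ on $[0,1]$ and $u=0$ afterwards, has cost $-\delta$.

## 3 Sharpness of the Necessary Conditions

We now examine the two restrictions in Thm. 2.2, beginning with nestedness. A *multiplier set* is a collection $(p,\lambda^0,\zeta,\mu,\gamma)$ satisfying (a), (c), (d) and (e). The *width* of a family of sets is the largest number of its members no two of which are related by inclusion. The negative results below concern the weaker inclusion (2.1), and so apply to (b) as well.

**Theorem 3.1 (General Families of Partitions)**

*(i) Let $(\bar x,\bar u)$ be a $W^{1,1}$ local minimizer w.r.t. $R(\cdot)$, and assume (H1)–(H3) and (BS). Let $\mathcal I$ be a family of admissible sets of width $N$. Then there are $N$ multiplier sets such that, for each $I\in\mathcal I$, one of them satisfies the inclusion in (b).*

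*(ii) For each $m\ge2$ there is a problem with $n=1$, $m_v=m$, $m_w=0$ and a global minimizer satisfying these hypotheses, with the following properties. Every $I\subset\{1,\dots,m\}$ is admissible. For each multiplier set, the sets $I$ for which (2.1) holds form a nested family.*

*Consequently, when all partitions of $m$ control variables are admissible, $\binom m{\lfloor m/2\rfloor}$ multiplier sets suffice to serve them, and in general no smaller number does.*

Next we consider an endpoint constraint $(x(a),x(b))\in E$, with $E$ closed, and the transversality condition of [3]:
$$(p(a),-p(b))\in\lambda^0\partial_L\ell(\bar x(a),\bar x(b))+N^L_E(\bar x(a),\bar x(b)).\tag{3.1}$$

**Theorem 3.2 (Failure for Limiting Transversality)** *There are two problems with $n=6$, a scalar control, no pathwise constraints and globally Lipschitz, time-independent $f$ and $\Lambda$, each having a global minimizer at which no $(p,\lambda^0)\ne0$ with $\lambda^0\ge0$ satisfies (1.1), (1.2) and (3.1).*

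*(i) In the first, $\ell$ is linear, and $E$ is a closed set whose limiting normal cone at the optimal endpoints is a linear subspace.*

*(ii) In the second, $\ell$ is Lipschitz and $E$ is a linear subspace.*

Both theorems are proved in Section 5.

**Comments.**

(i): In both problems of Thm. 3.2, [3, Thm. 2.2] provides nonzero multipliers satisfying (3.1) and (1.1), and others satisfying (3.1) and (1.2). Only the simultaneous statement fails.

(ii): In the first problem $N^L_E=N^C_E$ at the optimal endpoints, so passing to Clarke's normal cone does not help. The second problem is covered by Thm. 2.2. It shows that $\partial_C$ cannot be replaced by $\partial_L$ in (d).

## 4 Proof of Thm. 2.2

We construct, as a fixed point, a small perturbation of the minimizer together with a candidate multiplier set. Integration by parts then shows that the candidate almost satisfies all the required conditions.

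We use three known results.

**(T1)** *Mean value inequality* [6, Ch. 3, §2]. Let $K$ be a nonempty compact convex set. Let $\varphi$, with values in $\mathbb R\cup\{+\infty\}$, be finite at $z$ and lower semicontinuous on a neighbourhood of $z+[0,1]K$. Suppose that $\min_{e\in K}g\cdot e\le c$ for all proximal subgradients $g$ of $\varphi$ at points of that neighbourhood. Then $\min_{z+K}\varphi\le\varphi(z)+c$.

**(T2)** *Continuous selections* [10]. A lower semicontinuous multifunction from a compact metric space to $L^1([a,b];\mathbb R^n)$, with nonempty, closed, decomposable values, has a continuous selection. (A set is decomposable if it contains $1_Ae+1_{A^c}e'$ whenever it contains $e,e'$ and $A$ is measurable.)

**(T3)** *Fixed points* [11]. A multifunction with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point.

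### Step 1: Reductions

By adding a state with $\dot x^0=\Lambda$, and adding $x^0(b)-x^0(a)$ to $\ell$, we may assume $\Lambda=0$. The extra costate component is then the constant $-\lambda^0$.

We substitute $x=\bar x(t)+x'$ and $u=\bar u(t)+k_S(t)u'$, and subtract constants from $\ell$ and $G$. This preserves the hypotheses and the conclusions, and gives
$$\bar x=0,\quad\bar u=0,\quad f(t,0,0)=0,\quad k_S=1,\quad\eta\mathbb B\subset R(t),\quad\ell(0)=0,\quad G(0)=0\in C.$$
We replace $C$ by $C\cap\mathbb B$. Its support function $\sigma_C$ is then continuous and nonnegative, and it vanishes exactly on the normal cone to $C$ at $0$.

Put $k(t,w):=1+k_x(t,w)+k_v(t,w)$. The function $k(t):=k(t,0)$ is integrable. Reducing $\epsilon$, we may assume that $\epsilon\le\min\{1,\eta\}$, and that $L\ge1$ is a Lipschitz constant for $(\ell,G)$ and for $h(t,\cdot)$ on $\epsilon\mathbb B$. Statements involving $t$ are understood to hold a.e.

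**Lemma 4.1** *Let $w\in W(t)$, $(x,v)\in S_\epsilon(t,w)$ and $|x'|<\epsilon$. Suppose $(v+|x'-x|\mathbb B)\times\{w\}\subset R(t)$. Then there is $v'$ with $(x',v')\in S(t,w)$ and $|v'-v|\le|x'-x|$.*

*Proof.* Apply (T1) to the indicator function of $S(t,w)$, with $K=\{x'-x\}\times|x'-x|\mathbb B$ and $c=0$. Its hypothesis follows from (BS). $\square$

### Step 2: A measure of violation of the costate inclusions

Write $\mathcal I=\{I_1,\dots,I_r\}$ with $I_1\subset\dots\subset I_r$. Let $S_j(t):=S^{I_j}(t)$, and let $f_j(t,\cdot)$ be $f$ as a function of $z=(x,v_{I_j})$, the other control components being zero. Filling in these zeros, we have
$$0\in S_1(t)\subset\dots\subset S_r(t)\subset S(t,0).\tag{4.1}$$

For $0<\rho<\epsilon$ define, in the space of the variables $(x,v_{I_j})$,
$$D_j^\rho(t,q):=\bigcup_{z\in S_j(t),\ |z|<\rho}\Big(\partial_L(-q\cdot f_j(t,\cdot))(z)+N^L_{S_j(t)}(z)\Big).$$
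Define also
$$\theta_j^\rho(t,q,\xi):=\inf\Big\{|\xi-\alpha'|+s:(\alpha',s)\in\operatorname{co}\{(\alpha,|\beta|):(\alpha,\beta)\in D_j^\rho(t,q)\}\Big\},\qquad\theta^\rho:=\sum_{j=1}^r\theta_j^\rho.$$

The function $\theta_j^\rho$ is measurable in $t$, convex and $1$-Lipschitz in $\xi$, and does not decrease when $\rho$ decreases. It is $2k(t)$-Lipschitz in $q$, because the sum rule gives $D^\rho_j(t,q')\subset D^\rho_j(t,q)+k(t)|q-q'|\mathbb B$. Since $\theta_j^\rho(t,0,0)=0$,
$$0\le\theta^\rho(t,q,\xi)\le r\big(|\xi|+2k(t)|q|\big).\tag{4.2}$$

**Lemma 4.2** *If $\theta^\rho_j(t,q,\xi)=0$ for arbitrarily small $\rho$, then*
$$\xi\in\operatorname{co}\{\alpha:(\alpha,0)\in\partial_L(-q\cdot f_j(t,\cdot))(0)+N^L_{S_j(t)}(0)\}.$$

*Proof.* Since $I_j$ is admissible and $N^L_{S_j(t)}$ has closed graph, the limiting normals $(\alpha,\beta)$ at points near $0$ satisfy $|\alpha|\le\text{const}\cdot|\beta|$. Hence, for small $\rho$, we have $|\alpha|\le M(1+|\beta|)$ on $D_j^\rho(t,q)$, where $M$ depends only on $t$ and $q$.

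By Carathéodory's theorem there are, along a sequence $\rho\to0$, convex weights $\lambda_i$ and points $(\alpha_i,\beta_i)\in D^\rho_j(t,q)$, $i=1,\dots,n+2$, with
$$\sum_i\lambda_i\alpha_i\to\xi,\qquad\sum_i\lambda_i|\beta_i|\to0.$$
We may assume that the weights converge. If $\lambda_i\to0$, then $\lambda_i|\alpha_i|\le M(\lambda_i+\lambda_i|\beta_i|)\to0$. Otherwise $\beta_i\to0$ and, along a subsequence, $\alpha_i$ converges to some $\bar\alpha_i$. The subdifferential terms are bounded, so closedness of the two graphs gives $(\bar\alpha_i,0)\in\partial_L(-q\cdot f_j(t,\cdot))(0)+N^L_{S_j(t)}(0)$. The conclusion follows. $\square$

Put $c:=2r+1$ and
$$\Theta^\rho(t,y,q):=\min_{|\xi|\le k(t)|q|}\{\theta^\rho(t,q,\xi)-\xi\cdot y\}.$$
This function is continuous in $(y,q)$. The next lemma is the only place where nestedness is used.

**Lemma 4.3** *Let $y,q\in\mathbb R^n$ and $\tau>0$ satisfy $2\tau(|y|+c)<\rho$. Then there is $v$ such that*
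$$(\tau y,v)\in S(t,0),\qquad|v|<\tau(|y|+c),\qquad q\cdot f(t,\tau y,v,0)\ge\tau\,\Theta^\rho(t,y,q).$$

*Proof.* Define
$$\sigma_j(y'):=\sup\{\alpha\cdot y'-|\beta|:(\alpha,\beta)\in D_j^\rho(t,q)\}.$$
This is a lower semicontinuous convex function with values in $(-\infty,+\infty]$, and $\sigma_j(0)\le0$. The minimax theorem gives
$$\theta_j^\rho(t,q,\xi)=\max_{|y'|\le1}\{\xi\cdot y'-\sigma_j(y')\}.$$
A second application, in which $\xi$ ranges over a compact ball, gives
$$\Theta^\rho(t,y,q)=\max_{y_1,\dots,y_r\in\mathbb B}\Big\{-\sum_j\sigma_j(y_j)-k(t)|q|\,\Big|y-\sum_jy_j\Big|\Big\}.\tag{4.3}$$
Take maximizers $y_1,\dots,y_r$. Each $\sigma_j(y_j)$ is finite.

Starting from $z_0=0$, we construct points $z_j=(x_j,v_j)\in S_j(t)$. By (4.1), the point $z_{j-1}$ belongs to $S_j(t)$. Let $\varphi$ be the sum of $-q\cdot f_j(t,\cdot)$ and the indicator function of $S_j(t)$, and let $K=\tau(\{y_j\}\times\mathbb B)$. A proximal subgradient $g=(\alpha,\beta)$ of $\varphi$ at a point with $|z|<\rho$ lies in $D_j^\rho(t,q)$, so
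$$\min_{e\in K}g\cdot e=\tau(\alpha\cdot y_j-|\beta|)\le\tau\sigma_j(y_j).$$
All points of $z_{j-1}+[0,1]K$ have norm at most $\sqrt2\,r\tau<\rho$. Thus (T1) yields $z_j\in S_j(t)$ with
$$x_j=x_{j-1}+\tau y_j,\qquad|v_j-v_{j-1}|\le\tau,\qquad q\cdot f(t,z_j,0)\ge q\cdot f(t,z_{j-1},0)-\tau\sigma_j(y_j).$$

Finally, Lemma 4.1 applied at $z_r$ gives $(\tau y,v)\in S(t,0)$ with $|v-v_r|\le\tau|y-\sum_jy_j|$. This last move changes $q\cdot f$ by at most $\tau k(t)|q|\,|y-\sum_jy_j|$, and $|v|\le\tau(|y|+2r)$. Adding the inequalities and using (4.3) completes the proof. $\square$

### Step 3: A continuous family of variations

Let $\mathcal U(t)$ be the set of controls appearing in (e). For each integer $M\ge1$ and each ball $O\subset\mathbb R^n$ with rational centre and radius, select measurably a point $u=(v,w)\in\mathcal U(t)$ with
$$f(t,0,u)\in O,\qquad k(t,w)\le M,\qquad u+M^{-1}\mathbb B\subset R(t),$$
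at those $t$ where one exists. Put $u=0$ at other times. Enumerate these functions as $u^l=(v^l,w^l)$, $l\ge1$, and let $u^0=0$. The points $f(t,0,u^l(t))$ are dense in $f(t,0,\mathcal U(t))$.

Fix an integer $N>1/\epsilon$ and let $\rho=1/N$. There are an integrable function $\kappa\ge k$ and a number $\eta_N>0$ such that, for $0\le l\le N$,
$$|f(t,0,u^l(t))|\le\kappa(t),\qquad k(t,w^l(t))\le\kappa(t),\qquad u^l(t)+\eta_N\mathbb B\subset R(t).$$
Define
$$\omega_N(t,q):=\max_{0\le l\le N}q\cdot f(t,0,u^l(t))\ \ge0,$$
$$Q(t):=L\exp\int_t^bk(s)\,ds,\qquad Q_0:=Q(a),\qquad Y_0:=(2+c+\|\kappa\|_{L^1})e^{\|\kappa\|_{L^1}}.$$
Let $\mathcal Q$ be the set of functions $q:[a,b]\to\mathbb R^n$ whose supremum norm and variation are at most $Q_0$. It is compact in $L^1$ and does not depend on $N$.

Take $\tau>0$ with $2\tau Y_0<\min\{\rho,\eta_N\}$. Let $A$ be the union of the initial fractions $\tau$ of the cells of a uniform partition of $[a,b]$. As the mesh tends to zero, $\tau^{-1}1_A\to1$ weakly$^*$ in $L^\infty$, hence uniformly on compact subsets of $L^1$. We can therefore fix $A$ so that
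$$\Big|\frac1\tau\int_A\psi\,dt-\int_a^b\psi\,dt\Big|\le\tau\quad\text{for }\psi=\kappa\text{ and for all }\psi=\omega_N(\cdot,q(\cdot)),\ q\in\mathcal Q.\tag{4.4}$$

Let $Y$ solve $\dot Y=\kappa(Y+c)+\tau^{-1}\kappa1_A$ with $Y(a)=1$. By (4.4) and Gronwall's inequality, $Y+c\le Y_0$. The set
$$\mathcal Y:=\{y\in W^{1,1}:|y(a)|\le1,\ |\dot y|\le\dot Y\text{ a.e.}\}$$
is convex and compact in the supremum norm.

For $|y|\le Y(t)$ and $0\le l\le N$, put
$$F_l(t,y):=\{\tau^{-1}f(t,\tau y,v,w^l(t)):(\tau y,v)\in S(t,w^l(t)),\ |v-v^l(t)|<\tau(|y|+c)\}.$$
By Lemma 4.1, these sets are nonempty and lower semicontinuous in $y$. Their elements lie within $\kappa(t)(|y|+c)$ of $\tau^{-1}f(t,0,u^l(t))$. By compactness, each element of their closures has the form $\tau^{-1}f(t,\tau y,u)$ with $u=(v,w)\in R(t)$, $w\in W(t)$ and $(\tau y,v)\in S(t,w)$.

For $|q|\le Q_0$, let $\Psi(t,y,q)$ be the closure of
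$$\begin{cases}\{e\in F_0(t,y):q\cdot e>\Theta^\rho(t,y,q)-\tau\}&\text{if }t\notin A,\\[2pt] \{e\in\bigcup_{l\le N}F_l(t,y):q\cdot e>\tau^{-1}\omega_N(t,q)-2Q_0Y_0\kappa(t)\}&\text{if }t\in A.\end{cases}\tag{4.5}$$
The first set is nonempty by Lemma 4.3. The second contains $F_l(t,y)$ for any $l$ attaining the maximum in $\omega_N$. The inequalities are strict and continuous in $(y,q,e)$, so $\Psi(t,\cdot,\cdot)$ is lower semicontinuous. Its elements have norm at most $\dot Y(t)$.

For $(y,q)\in\mathcal Y\times\mathcal Q$, the measurable selections of $t\mapsto\Psi(t,y(t),q(t))$ form a nonempty, closed, decomposable subset of $L^1$. This set is lower semicontinuous in $(y,q)$, as one sees by passing to a.e. convergent subsequences and using dominated convergence. By (T2) there is a continuous map $\mathbf e:\mathcal Y\times\mathcal Q\to L^1$ with
$$\mathbf e(y,q)(t)\in\Psi(t,y(t),q(t))\quad\text{a.e.}$$

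### Step 4: The fixed point

Define the compact set
$$Z_\rho:=\{(t,\gamma):\gamma\in\operatorname{co}\partial_x^>h(t,x)\text{ for some }|x|\le\rho\}.$$
For every $t$ and $|x|\le\rho$,
$$h(t,x)>0\implies\gamma\cdot x>0\text{ for some }\gamma\text{ with }(t,\gamma)\in Z_\rho.\tag{4.6}$$
To see this, let $s_0$ be the largest $s\in[0,1]$ with $h(t,sx)\le0$. Apply Lebourg's mean value theorem [5, Thm. 2.3.7] on the segment from $s_0x$ to $x$. At its interior points $h>0$, so there $\partial_Ch(t,\cdot)\subset\operatorname{co}\partial^>_xh(t,\cdot)$.

We use three further compact convex sets:

- $\Xi:=\{\xi\in L^1:|\xi|\le kQ\text{ a.e.}\}$, with the weak topology.
- $\mathcal M$, the set of triples $(\lambda,\zeta,\pi)$ with $\lambda\ge0$, $\zeta\in\mathbb R^d$, $\pi$ a nonnegative measure on $Z_\rho$, and $\lambda+|\zeta|+\|\pi\|\le1$. It carries the weak$^*$ topology.
- $\mathcal J$, the closed convex hull of the generalized Jacobians of $(\ell,G)$ at points of $\rho\mathbb B$.

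Given $\xi\in\Xi$, $(\lambda,\zeta,\pi)\in\mathcal M$ and $J\in\mathcal J$, put
$$(g_a,g_b):=J^T(\lambda,\zeta),\qquad\nu(B):=\int_{\{(t,\gamma):\,t\in B\}}\gamma\,d\pi,$$
$$q(t):=-g_b-\int_t^b\xi\,ds-\nu((t,b])\quad(t>a),\qquad q(a):=-g_b-\int_a^b\xi\,ds-\nu([a,b]).\tag{4.7}$$
Since $|g_b|+\|\nu\|\le L$, we have $|q|\le Q$ and $q\in\mathcal Q$. Both $q\in L^1$ and the vector $q(a)$ depend continuously on $(\xi,\lambda,\zeta,\pi,J)$.

Take $(y,\xi,(\lambda,\zeta,\pi),J)\in\mathcal Y\times\Xi\times\mathcal M\times\mathcal J$, and write $x=\tau y$ and $\hat x=(x(a),x(b))$. We assign to this point the set of all $(y',\xi',(\lambda',\zeta',\pi'),J')$ with the following properties.

1. $\dot y'=\mathbf e(y,q)$, $|y'(a)|\le1$ and $(q(a)-g_a)\cdot y'(a)=|q(a)-g_a|$.
2. $\xi'(t)$ attains the minimum defining $\Theta^\rho(t,y(t),q(t))$, a.e.
3. $(\lambda',\zeta',\pi')$ maximizes over $\mathcal M$ the function
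$$\lambda'(\ell(\hat x)+\tau^2)+\zeta'\cdot G(\hat x)-\sigma_C(\zeta')+\int\gamma\cdot x(t)\,d\pi'(t,\gamma).\tag{4.8}$$
4. $J'\in\mathcal J$ and $J'\hat x=(\ell,G)(\hat x)$.

These sets are convex and lie in $\mathcal Y\times\Xi\times\mathcal M\times\mathcal J$. They are nonempty; for condition 4 this is the mean value theorem for generalized Jacobians [5, Prop. 2.6.5].

Conditions 1, 3 and 4 are closed by continuity. Condition 2 is equivalent to
$$|\xi'|\le k|q|\ \text{a.e.},\qquad\int_a^b\big[\theta^\rho(t,q,\xi')-\xi'\cdot y-\Theta^\rho(t,y,q)\big]dt\le0.$$
It is closed because $\theta^\rho$ is convex and continuous in $\xi'$, and $2rk(t)$-Lipschitz in $q$. So (T3) provides a fixed point, which we now fix.

The arc $x=\tau y$ is generated by a measurable control $u(t)\in R(t)$ that satisfies the control and mixed constraints. Also $\|x\|_{W^{1,1}}\le\tau Y_0<\epsilon$.

Suppose the maximum of (4.8) were not positive. Then $\ell(\hat x)\le-\tau^2$ and $G(\hat x)\in C$, and by (4.6) we would have $h(t,x(t))\le0$ for all $t$. This contradicts minimality. So the maximum is positive, and positive homogeneity of (4.8) gives
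$$\lambda+|\zeta|+\|\pi\|=1.\tag{4.9}$$
Dividing (4.8) by $\tau\le1$ and using condition 4, we also obtain
$$g_a\cdot y(a)+g_b\cdot y(b)+\int y\cdot d\nu\ge\sigma_C(\zeta)-\tau.\tag{4.10}$$

Integration by parts in (4.7), together with condition 1, yields
$$0=|q(a)-g_a|+\Big[g_a\cdot y(a)+g_b\cdot y(b)+\int y\cdot d\nu\Big]+\int_a^b(q\cdot\dot y+\xi\cdot y)\,dt.\tag{4.11}$$
For $t\notin A$, (4.5) and condition 2 give
$$q\cdot\dot y+\xi\cdot y\ge\theta^\rho(t,q,\xi)-\tau.$$
For $t\in A$, (4.5) and (4.2) give
$$q\cdot\dot y+\xi\cdot y\ge\theta^\rho(t,q,\xi)+\tau^{-1}\omega_N(t,q)-3Q_0(Y_0+r)\kappa.$$
We insert these estimates and (4.10) in (4.11), and use (4.4). The result is
$$|q(a)-g_a|+\sigma_C(\zeta)+\int_a^b\theta^\rho(t,q,\xi)\,dt+\int_a^b\omega_N(t,q)\,dt\le K_N\tau,\tag{4.12}$$
where $K_N$ does not depend on $\tau$. Every term on the left is nonnegative.

### Step 5: Passage to the limit

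For each $N$ choose $\tau$ so small that $K_N\tau\le1/N$, and label the resulting objects by $N$. Along a subsequence,
$$(\lambda_N,\zeta_N,J_N)\to(\lambda^0,\zeta,J),\qquad\xi_N\to\xi\text{ weakly in }L^1,\qquad\pi_N\to\pi\text{ weakly}^*.$$
Define $(g_a,g_b)$ and $q$ from these limits as in (4.7). Then $q_N\to q$ boundedly in $L^1$, and $q_N(a)\to q(a)$. Put $p(t):=q(a)+\int_a^t\xi\,ds$.

The measure $\pi$ is carried by
$$\bigcap_{\rho>0}Z_\rho=\{(t,\gamma):\gamma\in\operatorname{co}\partial_x^>h(t,0)\}.$$
Let $\mu$ be its $t$-marginal, and let $\gamma(t)$ be the conditional mean of the second coordinate. Then $q$ is related to $p$ as in the theorem. Condition (c) holds because, by upper semicontinuity, $\partial^>_xh(t,0)$ is empty wherever $h(t,0)<0$.

Condition (a) follows from (4.9). By (4.12), $q(a)=g_a$ and $\sigma_C(\zeta)=0$. Upper semicontinuity of the generalized Jacobian gives $J\in\partial_C(\ell,G)(0)$. By the chain rule [5, Thm. 2.6.6], $J^T(\lambda^0,\zeta)\in\partial_C(\lambda^0\ell+\zeta\cdot G)(0)$. This proves (d).

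Finally, fix $N_0>1/\epsilon$. For $N\ge N_0$ we have $\theta^{1/N_0}\le\theta^{1/N}$ and $\omega_{N_0}\le\omega_N$. By (4.12) and weak lower semicontinuity,
$$\theta^{1/N_0}(t,q(t),\dot p(t))=0\quad\text{and}\quad\omega_{N_0}(t,q(t))=0\qquad\text{a.e.}$$
Since $N_0$ is arbitrary, the first relation and Lemma 4.2 give (b) for every $I\in\mathcal I$. The second gives (e), by density of the points $f(t,0,u^l(t))$. $\square$

## 5 Proof of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.**

By Dilworth's theorem [9], a finite partially ordered set of width $N$ is the union of $N$ totally ordered subsets. Applying Thm. 2.2 to each of them proves (i).

For (ii), divide $[0,1]$ into intervals $T_{ij}$ of positive length, indexed by the pairs $1\le i<j\le m$. Take $\dot x=0$, the single constraint $x(0)=0$, $\ell=0$, and
$$\Lambda(t,x,u):=2|x-u_i-u_j|+u_i-u_j+2\min\{|u_i|,|u_j|\}\qquad\text{for }t\in T_{ij}.$$
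Since $|u_i-u_j|\le|u_i+u_j|+2\min\{|u_i|,|u_j|\}$, we have $\Lambda(t,0,u)\ge0$. So the zero process is a global minimizer. There are no pathwise constraints, so all index sets are admissible and $\mu=0$.

Suppose that a multiplier set satisfies (2.1) for two sets $I$ and $I'$, neither contained in the other. After interchanging them if necessary, there are $i\in I\setminus I'$ and $j\in I'\setminus I$ with $i<j$. Consider $t\in T_{ij}$.

- For $I$, the frozen integrand is $2|x-u_i|+u_i$. Its generalized gradient in $(x,u_i)$ is $\{(2s,1-2s):|s|\le1\}$. So (2.1) forces $\dot p=\lambda^0$.
- For $I'$, the frozen integrand is $2|x-u_j|-u_j$, and (2.1) forces $\dot p=-\lambda^0$.

Hence $\lambda^0=0$, and then $\dot p=0$ on all of $[0,1]$. By (d), $p(1)=0$ and $\zeta=p(0)=0$. This contradicts (a), and proves (ii).

The last assertion follows from (i), (ii) and Sperner's theorem, by which the family of all subsets of $\{1,\dots,m\}$ has width $\binom m{\lfloor m/2\rfloor}$. $\square$

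**Proof of Theorem 3.2.**

*The dynamics.* The state is $x=(s,c,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2$, and the time interval is $[0,1]$. Let $\Pi$ be the projection onto the closed unit disc. Let $\varphi(\sigma):=8\max\{\tfrac12-|\sigma|,0\}$, so that $\int_0^{1/2}\varphi=1$. For $s>0$ put
$$\dot s=0,\qquad\dot c=\min\{|u|,s\},\qquad\dot y=0,\qquad\dot z=\min\{|u|,s\}\,\varphi(c/s)\,\Pi(y/s),$$
and put $f=0$ for $s\le0$.

On $\{s>0\}$ the function $f$ is locally Lipschitz with bounded partial derivatives. To see this, note that $\varphi(c/s)$ vanishes for $|c|\ge s/2$, and that $\Pi(y/s)$ does not depend on $s$ for $s\le|y|$. Also $|f|\le5s$. So $f$ is globally Lipschitz.

Impose $c(0)=0$ and $z(0)=0$, and let
$$J_0:=\int_0^1|u-s|\,dt-\tfrac12s(0).$$
Suppose $J_0<0$. Then $s>0$. Since $|u-s|\ge s-\min\{|u|,s\}$, we have $c(1)>s/2$. Integrating the equation for $z$ gives $z(1)=s\,\Pi(y/s)\int_0^{c(1)/s}\varphi$. Thus
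$$J_0<0\implies s>0,\quad J_0\ge-s/2\quad\text{and}\quad z(1)=s\,\Pi(y/s).\tag{5.1}$$

*The targets.* For $z\in\mathbb R^2$ with $|z|\le\frac12$, let $\Gamma(z)$ be the unit circle. For $|z|>\frac12$, let $\Gamma(z)$ be the set of unit vectors making an angle of at least $\min\{|z|-\frac12,\frac12\}$ with $z$. This is a Lipschitz version of a classical example of a continuous multifunction with no continuous selection [1, Ch. 1]; compare [4].

The multifunction $\Gamma$ has Lipschitz constant $3$ in the Hausdorff metric. Indeed, on $\{|z|\ge\frac12\}$ the direction of $z$ is locally $2$-Lipschitz and the excluded angle is $1$-Lipschitz. Moreover $y-\Pi(y)$ is either zero or a positive multiple of the unit vector $\Pi(y)$. Therefore
$$d_{\varrho\Gamma(\Pi(y))}\big(y-\Pi(y)\big)\ge\varrho\sin\tfrac12\qquad\text{for all }y\in\mathbb R^2,\ \varrho>0.\tag{5.2}$$

For $i=1,2$, define $\Gamma_i(s,z):=s^i\,\Gamma(z/s)$ if $s>0$, and $\Gamma_i(s,z):=\{0\}$ otherwise. Since $\Gamma(z/s)$ does not depend on $s$ for $0<s\le|z|$, the multifunction $\Gamma_i$ has Lipschitz constant $6\delta^{i-1}$ on $\{|s|<\delta\}$. Define the closed sets
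$$D_i:=\{(s,c,y,z):y-z\in\Gamma_i(s,z)\}.$$

In the coordinates $(s,c,z,y-z)$, the set $D_i$ is the graph of a Lipschitz multifunction. So every proximal normal $(n_s,n_c,n_y,n_z)$ at a point with $|s|<\delta$ satisfies
$$n_c=0,\qquad|(n_s,n_y+n_z)|\le6\delta^{i-1}|n_y|.$$
It follows that, for $i=1,2$,
$$n\in N^L_{D_i}(0)\ \text{ and }\ n_y=0\implies n=0.\tag{5.3}$$
For $i=2$, letting $\delta\to0$ gives $N^L_{D_2}(0)\subset\{(0,0,e,-e):e\in\mathbb R^2\}$. Equality holds, because $|y-z|\le s^2$ on $D_2$, so that each of these vectors is a proximal normal at $0$.

By (5.1) and (5.2),
$$J_0<0\implies d_{\Gamma_i(s,z(1))}\big(y-z(1)\big)\ge s^i\sin\tfrac12>0.\tag{5.4}$$

*The two problems.* In problem (i), we minimize $J_0$ subject to $c(0)=0$, $z(0)=0$ and $x(1)\in D_2$. By (5.4), the zero process is a global minimizer. The limiting normal cone to the endpoint set at the origin is a subspace.

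In problem (ii), we minimize $J_0+Kd_{D_1}(x(1))$ subject only to $c(0)=0$ and $z(0)=0$. The function $d_{\Gamma_1(s,z)}(y-z)$ is globally Lipschitz and vanishes on $D_1$, so it is bounded by a constant multiple of $d_{D_1}$. By (5.1) and (5.4), the zero process is a global minimizer once $K$ is large enough.

*Absence of common multipliers.* Suppose that $(p,\lambda^0)$, with $p=(p_s,p_c,p_y,p_z)$, satisfies (1.1), (1.2) and (3.1) for either problem. Let $D$ be $D_2$ in problem (i) and $D_1$ in problem (ii). Since $\partial_Ld_D(0)\subset N_D^L(0)$, condition (3.1) gives in both cases
$$p_s(0)=-\lambda^0/2,\qquad p_y(0)=0,\qquad-p(1)\in N^L_D(0).$$

At $u=0$ we have $f=0$, and the Hamiltonian is $-\lambda^0|s|$. By (1.1), the components $p_c$, $p_y$ and $p_z$ are constant. Hence $p_y\equiv0$, and (5.3) gives $p(1)=0$. It follows that $p_c\equiv0$ and $p_z\equiv0$.

The Hamiltonian along $p$ is now $-\lambda^0|u-s|$, for all $(x,u)$. Inclusion (1.2) therefore forces $\dot p_s=0$. So $-\lambda^0/2=p_s(0)=p_s(1)=0$, and $(p,\lambda^0)=0$. $\square$
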